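# The entropic central limit theorem with quantum conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic central limit theorem identifies the limit of the entropy of a normalized sum of independent copies of a random vector. We determine this limit when each copy has finite second moments and is correlated with its own quantum memory, and the entropy is conditioned on all the memories. If the conditional entropy is finite for some number of copies, it converges to an explicit average of Gaussian entropies, one for each ordering of the operators in the conditional covariance matrix. We prove the analogous theorem for lattice variables under an aperiodicity condition. Combining our method with a Kac–Bernstein theorem of Hosseini, Zhao and Hayashi, we also find all the states with finite entropies and second moments that saturate the Entropy Power Inequality with quantum conditioning. They are built from bosonic Gaussian states, and can be noncommutative only if the memory has infinite dimension.

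## 1 Introduction

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$ with values in $\mathbb R^n$ and finite second moments, and let
$$W_N=\frac{X_1+\dots+X_N}{\sqrt N}.$$
The entropic central limit theorem [1, 2] states that, if the Shannon differential entropy $S(W_N)$ is finite for some $N$, then
$$\lim_{N\to\infty}S(W_N)=\tfrac12\ln\det\left(2\pi e\,\mathrm{Cov}(X)\right).\tag{1}$$
A version for lattice variables was proven in [3].

Suppose now that each $X_i$ comes with side information $M_i$, the pairs $X_iM_i$ being independent copies of $XM$, and put $M^N=M_1\cdots M_N$. For classical side information and $n=1$, the limit of $S(W_N|M^N)$ is given by (1) with the average conditional variance in place of the variance. This was proven by Ma, Yao, Yuan and Zhang [4], and under the optimal finiteness hypothesis by Ye, Yao, Yuan and Wang [5]. See [6] for the multivariate log-concave case.

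De Palma [7] proved that the Entropy Power Inequality
$$\exp\frac{2S(X+Y|M)}n\ \ge\ \exp\frac{2S(X|M)}n+\exp\frac{2S(Y|M)}n\tag{2}$$
holds when $M$ is a quantum system and $X$ and $Y$ are conditionally independent given $M$. Hence $S(W_N|M^N)$ is nondecreasing along the powers of two also for quantum memories.

What is its limit, and for which states is (2) an equality? The classical arguments begin by fixing the value of the side information, which is impossible here. It is not even clear what should replace the conditional variance. The obvious candidate, the minimum mean square error over all measurements of $M$ [8], turns out to give the wrong answer.

### 1.1 Our contribution

We prove that, for any memory with a separable Hilbert space, if $X$ has finite second moments and $S(W_N|M^N)$ is finite for some $N$, then
$$\lim_{N\to\infty}S(W_N|M^N)=S_G(X|M):=\frac12\int_0^1\ln\det\left(2\pi e\,\Sigma_s\right)\mathrm ds\tag{3}$$
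(Theorem 11). Here
$$(\Sigma_s)_{jk}=\mathbb E[X^jX^k]-\sum_{a,b}\frac{\overline{A^j_{ab}}\,A^k_{ab}}{s\,r_b+(1-s)\,r_a},\qquad A^j=\mathbb E[X^j\rho(X)],\tag{4}$$
where $\rho(x)$ is the state of $M$ given $X=x$, the $r_a$ are the nonzero eigenvalues of $\rho=\mathbb E\rho(X)$, and the matrix elements refer to its eigenbasis. For $n=1$, the limit is strictly below what can be achieved by applying a fixed measurement to each memory, unless $A^1$ commutes with $\rho$.

The same quantity governs variables with values in $\mathbb Z^n$ and finite second moments, under an aperiodicity condition (Theorem 13). For example, let $N$ uniform bits be stored in $N$ qubits, using two pure states with overlap $\alpha\in(0,1)$. The Holevo information that the qubits carry about the Hamming weight converges to the entropy of a thermal bosonic mode with $(1-\alpha)/(2\alpha)$ photons on average.

Finally, we classify the equality cases of (2) when the second moments, $S(M)$, $S(X|M)$ and $S(Y|M)$ are finite (Theorem 16). Equality holds iff, given a classical label stored in $M$, the variables $X$ and $Y$ are translates of independent copies of one classical-quantum Gaussian state, rescaled by factors that do not depend on the label.

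The matrices (4) appear in Bayesian quantum estimation [9, 10], and a Cramér–Rao inequality for them in finite dimension is proven in [10]. We borrow from Beigi and Mehrabi [11] the idea of resolving the Kubo–Mori Fisher information into quadratic forms that are linear in the state (see also [12]). The known quantum central limit theorems [13, 14] describe collective observables, and do not bound the information held by the rest of $M^N$. We control all the observables at once with a version of Stein's leave-one-out argument [15], and then integrate along the heat flow as in [2].

For the equality cases, the closest work is the conditional Kac–Bernstein theorem of Hosseini, Zhao and Hayashi [16]. It characterizes the bosonic states whose outputs from a balanced beam splitter are conditionally independent. The emergence of bosonic modes in the memory is their result. Our contribution is to derive their hypothesis from equality in (2).

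In Section 2 we define the conditional covariance matrices and recall the results of [16]. Section 3 contains the de Bruijn identity and the bound $S\le S_G$. The central limit theorems are proven in Sections 4 and 5, and the equality cases are treated in Section 6. Section 7 contains the conclusions.

## 2 Random variables correlated with a quantum system

### 2.1 Conditional entropy

Throughout, Hilbert spaces are separable and random vectors have finite second moments. A classical-quantum state of $XM$ consists of the law of $X$ and a measurable family of states $\rho(x)$ of $M$. We restrict the Hilbert space $\mathcal H$ of $M$ to the support of $\rho=\mathbb E\rho(X)$. Pairs are called independent if their joint state is a tensor product. We set
$$S(X|M)=S(X)-I(X:M),\qquad I(X:M)=\mathbb E\,D(\rho(X)\|\rho),\tag{5}$$
where $D$ is the relative entropy and $S(X)=-\infty$ if $X$ has no density. This takes values in $[-\infty,\infty)$, and agrees with the definition in [7] when the entropies used there are finite. For discrete $X$ we define $H(X|M)$ in the same way from the discrete entropy $H(X)$.

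Let $\sigma$ be the joint state, which we identify with $\sigma(x)=p(x)\rho(x)$ when $X$ has a density $p$. For any probability density $q$ with $|\ln q(x)|\le C(1+|x|^2)$,
$$S(X|M)=-D(\sigma\|q\otimes\rho)-\mathbb E\ln q(X).\tag{6}$$

We write $X_t=X+\sqrt t\,Z$, where $Z$ is a standard Gaussian vector independent of everything else. Let $P_d$ project onto the first $d$ eigenvectors of $\rho$, and let $M_d$ be the restriction of $M$ to the algebra $P_d\mathcal B(\mathcal H)P_d+\mathbb C(1-P_d)$. The joint convexity, lower semicontinuity and martingale convergence of the relative entropy [17, Chapter 5] give, through (6), the following facts.

- **(S1)** If $XM_1$ and $YM_2$ are independent, then $S(X+Y|M_1M_2)\ge S(X|M_1)$.
- **(S2)** $S(X_t|M)\downarrow S(X|M)$ as $t\downarrow0$.
- **(S3)** $S(X|M_d)\downarrow S(X|M)$ as $d\to\infty$.

From (S1) and $S(X_t|M)\le S(X_t)$ we also get

- **(S4)** $\frac n2\ln(2\pi et)\le S(X_t|M)\le\frac n2\ln\left(2\pi e\,(t+\mathbb E|X|^2/n)\right)$.

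### 2.2 Conditional covariance

Fix $0<s<1$. Let $\Omega$ collect the classical variables under consideration, and let $\rho(\Omega)$ be the conditional state of $M$. For bounded measurable functions $F,G$ of $\Omega$ with values in $\mathcal B(\mathcal H)$, put
$$\langle F,G\rangle=\mathbb E\,\mathrm{Tr}\left[\rho(\Omega)\left(s\,F^*G+(1-s)\,GF^*\right)\right].\tag{7}$$
Let $\mathcal V_s(\Omega M)$ be the Hilbert space obtained by separation and completion, with norm $\|\cdot\|$. The functions of $X$ alone generate a closed subspace $\mathcal V_s(XM)$, and the constant operators generate $\mathcal V_s(M)$. Square-integrable scalar random variables belong to $\mathcal V_s(\Omega M)$, with their usual inner product. We call $\langle1,F\rangle$ the mean of $F$.

The following properties are checked separately on the two terms of (7).

- **(V1)** If $Z$ is independent of $\Omega M$, then $\mathcal V_s(Z\Omega M)=L^2(Z;\mathcal V_s(\Omega M))$.
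- **(V2)** If $\Omega_1M_1$ and $\Omega_2M_2$ are independent, the orthogonal projection onto $\mathcal V_s(\Omega_1M_1)$ is $F\mapsto\mathbb E_{\Omega_2}\mathrm{Tr}_{M_2}[\rho(\Omega_2)F]$. In particular, vectors of $\mathcal V_s(\Omega_1M_1)$ and $\mathcal V_s(\Omega_2M_2)$ with zero mean are orthogonal, and the two spaces intersect in the scalars.

**Definition 1** (conditional covariance). Let $\epsilon^j$ be the component of $X^j$ orthogonal to $\mathcal V_s(M)$. The conditional covariance matrix $\Sigma_s=\Sigma_s(X|M)$ is the Hermitian positive semidefinite matrix $(\Sigma_s)_{jk}=\langle\epsilon^j,\epsilon^k\rangle$. We define $S_G(X|M)\in[-\infty,\infty)$ by the integral in (3).

The matrix units $|a\rangle\langle b|$ of the eigenbasis of $\rho$ form an orthogonal basis of $\mathcal V_s(M)$. Their squared norms are $sr_b+(1-s)r_a$, and their inner products with $X^j$ are $A^j_{ab}$. This gives (4).

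For independent pairs $X_iM_i$, (V2) shows that the residual of $X_i$ given $M_i$ is orthogonal to $\mathcal V_s(M^N)$ and to the other residuals. Hence, for real $a_i$,
$$\Sigma_s\Big(\sum_ia_iX_i\,\Big|\,M^N\Big)=\sum_ia_i^2\,\Sigma_s(X_i|M_i).\tag{8}$$

The next lemma approximates the residual while keeping its orthogonality exact.

**Lemma 2** (truncation). *For every $R>0$ there is a bounded function $\epsilon^j_R$ of $X$ that vanishes for $|X|>R$ and is orthogonal to $\mathcal V_s(M)$, such that $\|\epsilon^j_R-\epsilon^j\|\to0$ as $R\to\infty$.*

*Proof.* Let $1_R$ be the indicator of $|X|\le R$, and put $\rho_R=\mathbb E[1_R\,\rho(X)]$ and $A_R=\mathbb E[1_RX^j\rho(X)]$. Since $\pm A_R\le R\rho_R$, we have $A_R=\rho_R^{1/2}T\rho_R^{1/2}$ with $\|T\|_\infty\le R$. On the support of $\rho_R$ define
$$O=\frac1{2\sqrt{s(1-s)}}\int_{\mathbb R}\Big(\frac s{1-s}\Big)^{iu}\rho_R^{-iu}\,T\,\rho_R^{iu}\,\frac{\mathrm du}{\cosh\pi u},$$
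and extend it by zero. The identity $\int e^{iuy}\,\mathrm du/\cosh\pi u=1/\cosh(y/2)$, applied in the eigenbasis of $\rho_R$, gives
$$s\,O\rho_R+(1-s)\,\rho_RO=A_R,\qquad\|O\|_\infty\le\frac R{2\sqrt{s(1-s)}}.$$
The first relation says that $\epsilon^j_R=1_R(X^j-O)$ is orthogonal to $\mathcal V_s(M)$. The second, together with $R^2\Pr(|X|>R)\to0$, gives $\|\epsilon^j_R-(X^j-O)\|\to0$. The claim follows by projecting this difference onto $\mathcal V_s(M)^\perp$. ∎

### 2.3 Conditional independence and Gaussian states

As in [7], $X$ and $Y$ are conditionally independent given $M$ if $I(X:Y|M)=0$. This subsection is needed only in Section 6.

**Definition 3.** Let $B$ be a bosonic system with at most countably many modes, possibly none, and Fock space $\mathcal F$. A classical-quantum state of $GB$ is *Gaussian* if the joint characteristic function of $G$ and of any finite set of modes is the exponential of a quadratic form. In particular, it is centered.

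A state of $XM$ is a *shift* of $GB$ if it is block diagonal for a countable decomposition $\mathcal H=\bigoplus_j\mathcal F\otimes\mathcal K_j$ with the following property. Given the block $j$, there is $b_j\in\mathbb R^n$ such that the pair formed by $X-b_j$ and $B$ is in the state of $GB$ and is independent of the factor $\mathcal K_j$.

**Theorem 4** ([16, Lemma 2.1 and Theorem 3.1]; part (i) extends [18]). *Let $A_1,A_2$ be $n$-mode bosonic systems with finite mean energy, and let all the memories have finite entropy.*

*(i) If $I(A_1:A_2|M)=0$, there is a countable decomposition $\mathcal H=\bigoplus_a\mathcal H^1_a\otimes\mathcal H^2_a$ for which the state is $\bigoplus_ap_a\,\eta_a\otimes\theta_a$. Here $\eta_a$ is a state of $A_1$ and $\mathcal H^1_a$, and $\theta_a$ is a state of $A_2$ and $\mathcal H^2_a$.*

*(ii) Let $A_1M_1$ and $A_2M_2$ be independent, and let $A_\pm$ be the outputs of a balanced beam splitter acting on $A_1A_2$. Suppose that $I(A_+:A_-|M_1M_2)=0$. Then there is a centered Gaussian state $\gamma_{AB}$, with $B$ having at most countably many modes, such that for $i=1,2$ the state of $A_iM_i$ is, up to a unitary on $M_i$, a countable direct sum $\bigoplus_jp_{ij}\,\gamma^{b_{ij}}_{AB}\otimes\nu_{ij}$. The superscript denotes a displacement of $A$, and the $\nu_{ij}$ are states of the remaining factors of $M_i$.*

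**Corollary 5.** *Let all the memories have finite entropy.*

*(i) If $I(X:Y|M)=0$, the state is block diagonal for a countable decomposition of $M$ into products $M^X_aM^Y_a$, and given the block $a$ the pairs $XM^X_a$ and $YM^Y_a$ are independent.*

*(ii) If $XM_1$ and $YM_2$ are independent and $I(X+Y:X-Y|M_1M_2)=0$, then they are shifts of the same Gaussian state.*

*Proof.* Encode $X$ and $Y$ into $A_1$ and $A_2$ by sending $x$ to the coherent state with mean position $x$ and zero mean momentum. The energies are finite, and the beam splitter produces the encodings of $(X\pm Y)/\sqrt2$. By data processing, the hypotheses of Theorem 4 hold.

If $Q$ is the position operator of $A_1$, then
$$\mathrm{Tr}_{A_1}\left[\rho_{A_1M}\,e^{ik\cdot Q}\right]=e^{-|k|^2/4}\;\mathbb E\left[e^{ik\cdot X}\rho(X)\right],$$
and similarly for $Y$ and for the two variables jointly. The operator-valued Fourier transform on the right determines the classical-quantum state. Dividing by the scalar Gaussian factor preserves direct sums, tensor products, displacements and the Gaussian form of characteristic functions. The two decompositions of Theorem 4 therefore become the claimed ones. ∎

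## 3 The de Bruijn identity and the Cramér–Rao inequality with quantum conditioning

**Definition 6** (score and Fisher information). For $t>0$ and $0<s<1$, the score $\xi^j$ is the orthogonal projection of $Z^j/\sqrt t$ onto $\mathcal V_s(X_tM)$, and
$$J_s(X_t|M)=\sum_{j=1}^n\|\xi^j\|^2.$$

We need the following form of the de Bruijn identity of [19], resolved in $s$ as in [11].

**Proposition 7** (de Bruijn identity). *For $0<t_1<t_2$,*
$$S(X_{t_2}|M)-S(X_{t_1}|M)=\frac12\int_{t_1}^{t_2}\int_0^1J_s(X_t|M)\,\mathrm ds\,\mathrm dt.\tag{9}$$

*Proof.* Assume first that $\dim\mathcal H<\infty$. Let $\varphi_t$ be the density of $\sqrt tZ$. The density of $X_tM$ is $\sigma_t(x)=\mathbb E[\varphi_t(x-X)\rho(X)]$. It is smooth and satisfies $\partial_t\sigma_t=\frac12\nabla^2\sigma_t$.

For large $R$ the matrix $\mathbb E[1_R\,\rho(X)]$ is positive definite, so $\sigma_t(x)>0$ and $\|\ln\sigma_t(x)\|_\infty\le C(1+|x|^2)$. Moreover, $\sigma_t$ and its derivatives are integrable against $1+|x|^2$. Both bounds are locally uniform in $t>0$. We can therefore differentiate $S(X_t|M)=-\int\mathrm{Tr}[\sigma_t\ln\sigma_t]\,\mathrm dx-S(M)$ and integrate by parts:
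$$\frac{\mathrm d}{\mathrm dt}S(X_t|M)=\frac12\sum_j\int\mathrm{Tr}\left[\partial_j\sigma_t\;\partial_j\ln\sigma_t\right]\mathrm dx.$$
The integrand is nonnegative, so the cutoff used to integrate by parts can be removed by monotone convergence.

On the other hand, $\langle F(X_t),Z^j/\sqrt t\rangle=-\int\mathrm{Tr}[F^*\partial_j\sigma_t]\,\mathrm dx$ for bounded $F$. In an eigenbasis of $\sigma_t(x)$, with eigenvalues $m_a$, this gives
$$\|\xi^j\|^2=\int\sum_{a,b}\frac{|(\partial_j\sigma_t)_{ab}|^2}{s\,m_b+(1-s)\,m_a}\,\mathrm dx.$$
Since
$$\int_0^1\frac{\mathrm ds}{s\,m_b+(1-s)\,m_a}=\frac{\ln m_a-\ln m_b}{m_a-m_b}$$
is the divided difference that represents the derivative of the matrix logarithm, (9) follows.

In general, regard $M_d$ as a finite-dimensional system with block-diagonal states. Its score is block diagonal, so it is the projection of $Z^j/\sqrt t$ onto $\mathcal V_s(X_tM_d)\subseteq\mathcal V_s(X_tM)$. These subspaces increase with $d$, and their union is dense because $\|P_dFP_d-F\|\to0$ for bounded $F$. Hence $J_s(X_t|M_d)\uparrow J_s(X_t|M)$. We conclude by (S3) and monotone convergence. ∎

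Blachman's projection proof [20] of the Stam inequality works for each $s$.

**Lemma 8** (Stam inequality). *Let the pairs $X_iM_i$ be independent, and let $U=\sum_ia_iX_i$ with $a_i$ real and $\sum_ia_i^2=1$. Realize $U_t$ as $\sum_ia_i(X_i+\sqrt tZ_i)$ with independent $Z_i$. Then*
$$J_s(U_t|M^N)\le\sum_ia_i^2\,J_s\big((X_i)_t\,|\,M_i\big),\tag{10}$$
*with equality iff the scores satisfy $\xi^j_U=\sum_ia_i\xi_i^j$ for all $j$.*

*Proof.* By (V2), $Z^j_i/\sqrt t-\xi^j_i$ is orthogonal to every operator-valued function of $(X_1)_t,\ldots,(X_N)_t$. Hence $\xi^j_U$ is the projection of $\sum_ia_i\xi^j_i$ onto $\mathcal V_s(U_tM^N)$. The $\xi^j_i$ have zero mean, so they are orthogonal for different $i$. ∎

Now let $\zeta^j=\epsilon^j+\sqrt tZ^j$. This vector differs from $X^j_t$ by an element of $\mathcal V_s(M)$, so it belongs to $\mathcal V_s(X_tM)$. We have
$$\langle\zeta^j,\zeta^k\rangle=(\Sigma_s+t)_{jk},\qquad\langle\zeta^j,\xi^k\rangle=\langle\zeta^j,Z^k/\sqrt t\rangle=\delta_{jk}.\tag{11}$$
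The projection of $\xi^k$ onto the span of the $\zeta^j$ is therefore $\sum_j\zeta^j[(\Sigma_s+t)^{-1}]_{jk}$. Pythagoras' theorem gives the Cramér–Rao inequality with its remainder:
$$\Delta_{s,t}(X|M):=J_s(X_t|M)-\mathrm{tr}\,(\Sigma_s+t)^{-1}=\sum_k\Big\|\xi^k-\sum_j\zeta^j\left[(\Sigma_s+t)^{-1}\right]_{jk}\Big\|^2.\tag{12}$$

**Theorem 9** (maximum conditional entropy). *We have $S(X|M)\le S_G(X|M)$. For every $t>0$,*
$$S_G(X_t|M)-S(X_t|M)=\frac12\int_t^\infty\int_0^1\Delta_{s,u}(X|M)\,\mathrm ds\,\mathrm du<\infty.\tag{13}$$
*If $S(X|M)>-\infty$, then (13) holds also for $t=0$.*

*Proof.* By (8), $\Sigma_s(X_t|M)=\Sigma_s+t$. Hence
$$\frac{\mathrm d}{\mathrm dt}S_G(X_t|M)=\frac12\int_0^1\mathrm{tr}\,(\Sigma_s+t)^{-1}\,\mathrm ds.$$
By (S4) and $0\le\Sigma_s\le\mathbb E|X|^2$, the left-hand side of (13) tends to zero as $t\to\infty$. So (13) follows from Proposition 7. The other claims follow by letting $t\downarrow0$, using (S2), $\Delta_{s,u}\ge0$ and monotone convergence. ∎

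## 4 The central limit theorem with quantum conditioning

In this section and the next, the pairs $X_iM_i$ are independent copies of $XM$. By (8), $\Sigma_s(W_N|M^N)=\Sigma_s(X|M)$ for every $N$. The main step is to show that the score is asymptotically linear in the residual.

**Lemma 10** (convergence of the Fisher information). *For every $0<s<1$ and $t>0$,*
$$\lim_{N\to\infty}\Delta_{s,t}(W_N|M^N)=0.$$

*Proof.* Write $W=W_N$, and let $\xi^j$ and $\zeta^j$ refer to $W_tM^N$. Thus
$$\zeta^j=N^{-1/2}\sum_i\epsilon^j_i+\sqrt tZ^j,$$
where $\epsilon^j_i$ is the residual of the $i$-th pair.

Let $F:\mathbb R^n\to\mathcal B(\mathcal H^{\otimes N})$ be bounded and measurable, with $\|F(W_t)\|\le1$. Define
$$\Phi(w)=\mathbb E\,F(w+\sqrt tZ),\qquad\Phi_k(w)=\mathbb E\left[F(w+\sqrt tZ)\,Z^k/\sqrt t\right].$$
Translating the Gaussian measure gives
$$\Phi(w+h)=\mathbb E\left[F(w+\sqrt tZ)\;e^{h\cdot Z/\sqrt t-|h|^2/(2t)}\right].\tag{14}$$
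For $|h|\le1$, the exponential differs from $1+h\cdot Z/\sqrt t$ by a function whose squared $L^2$ norm is $e^{|h|^2/t}-1-|h|^2/t\le C_t^2|h|^4$.

Fix $R$ and take $N\ge R^2$. For fixed $X_1,\ldots,X_N$, apply the Cauchy–Schwarz inequality to the average over $Z$, in the seminorm that (7) associates with $\rho(X_1)\otimes\dots\otimes\rho(X_N)$. Averaging over the $X_i$ then gives $\|\Phi(W)\|\le1$, $\|\Phi_k(W)\|\le t^{-1/2}$ and
$$\Big\|1_{\{|X_i|\le R\}}\Big(\Phi\big(W-\tfrac{X_i}{\sqrt N}\big)-\Phi(W)+\frac1{\sqrt N}\sum_kX^k_i\,\Phi_k(W)\Big)\Big\|\le\frac{C_tR^2}N.\tag{15}$$

Let $\epsilon^j_{R,i}$ be the function of Lemma 2 for the $i$-th pair. The operator $\Phi(W-X_i/\sqrt N)$ may act on all the memories, but it does not depend on $X_i$. By (V2), its projection onto $\mathcal V_s(X_iM_i)$ lies in $\mathcal V_s(M_i)$, so it is orthogonal to $\epsilon^j_{R,i}$. Take the inner product of $\epsilon^j_{R,i}$ with the vector in (15), and sum over $i$:
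$$\Big\langle\frac1{\sqrt N}\sum_i\epsilon^j_{R,i}\,,\,\Phi(W)\Big\rangle=\sum_k\Big\langle\frac1N\sum_iX_i^k\epsilon^j_{R,i}\,,\,\Phi_k(W)\Big\rangle+O(N^{-1/2}).\tag{16}$$
Here and below, the $O(\cdot)$ terms may depend on $R$, $s$, $t$ and the state of $XM$, but not on $F$.

By (V2), the average $N^{-1}\sum_iX^k_i\epsilon^j_{R,i}$ is within $O(N^{-1/2})$ in norm of its mean $\langle X^k,\epsilon^j_R\rangle$. This mean differs from $(\Sigma_s)_{kj}$ by at most $\|X^k\|\,\|\epsilon^j_R-\epsilon^j\|$. Also by (V2),
$$\Big\|N^{-1/2}\sum_i\big(\epsilon^j_{R,i}-\epsilon^j_i\big)\Big\|=\|\epsilon^j_R-\epsilon^j\|.$$
Finally, the definition of the score gives
$$\langle1,\Phi_k(W)\rangle=\langle\xi^k,F(W_t)\rangle,\qquad\langle\sqrt tZ^j,F(W_t)\rangle=t\,\langle\xi^j,F(W_t)\rangle.$$

Substituting in (16), we obtain
$$\Big|\Big\langle\zeta^j-\sum_k\xi^k(\Sigma_s+t)_{kj}\,,\,F(W_t)\Big\rangle\Big|\le C\,\|\epsilon^j_R-\epsilon^j\|+O(N^{-1/2}),$$
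with $C$ independent of $R$, $N$ and $F$. The first argument of the inner product belongs to $\mathcal V_s(W_tM^N)$, so the supremum over $F$ is its norm. Letting $N\to\infty$ and then $R\to\infty$ shows that this norm tends to zero. The claim follows from (12). ∎

**Theorem 11** (entropic central limit theorem with quantum conditioning). *Let $X$ have finite second moments, and let $M$ have a separable Hilbert space. For every $t>0$,*
$$\lim_{N\to\infty}S\big(W_N+\sqrt tZ\,\big|\,M^N\big)=S_G(X_t|M).\tag{17}$$
*If $S(W_{N_0}|M^{N_0})>-\infty$ for some $N_0$, then*
$$\lim_{N\to\infty}S(W_N|M^N)=\frac12\int_0^1\ln\det\left(2\pi e\,\Sigma_s(X|M)\right)\mathrm ds.$$

*Proof.* Lemma 8 and (8) give
$$0\le\Delta_{s,u}(W_N|M^N)\le\Delta_{s,u}(X|M).$$
By Theorem 9, the right-hand side is integrable over $0<s<1$ and $u>t$. Apply (13) to $W_NM^N$. Lemma 10 and dominated convergence then give (17). If $S(X|M)>-\infty$, the same argument works with $t=0$, which proves the second claim for $N_0=1$.

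For general $N_0$, this case applied to the pair $W_{N_0}M^{N_0}$ gives convergence along the multiples of $N_0$. If $N'$ is the largest such multiple not exceeding $N$, then (S1) and Theorem 9 give
$$S(W_{N'}|M^{N'})+\frac n2\ln\frac{N'}N\ \le\ S(W_N|M^N)\ \le\ S_G(X|M).$$
Since $N'/N\to1$, the claim follows. ∎

**Remark 12.** When the states $\rho(x)$ commute, $\Sigma_s$ is the average classical conditional covariance for every $s$. For $n=1$ and finite variance, we then recover the theorem of [5] for discrete side information.

For $n=1$ and general $M$, $\Sigma_{1/2}$ is the minimum mean square error over all measurements [8]. Pairing the terms $(a,b)$ and $(b,a)$ in (4) shows that $\Sigma_s<\Sigma_{1/2}$ for all $s\neq1/2$, unless $A^1$ commutes with $\rho$. If we replace each memory by the outcome of a fixed discrete measurement, the limit in Theorem 11 is at least $\frac12\ln(2\pi e\Sigma_{1/2})$. In the noncommuting case, this is strictly larger than $S_G(X|M)$.

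## 5 The central limit theorem for lattice variables

Let $X$ take values in $\mathbb Z^n$. We call $XM$ *aperiodic* if $\mathbb Z^n$ is generated by the differences $x-y$, where $x$ and $y$ have positive probability and $\mathrm{Tr}[\rho(x)\rho(y)]>0$.

**Theorem 13** (discrete central limit theorem with quantum conditioning). *If $X$ has finite second moments and $XM$ is aperiodic, then $S_G(X|M)$ is finite and*
$$\lim_{N\to\infty}\Big(H(X_1+\dots+X_N|M^N)-\frac n2\ln N\Big)=S_G(X|M).$$

*Proof.* Let $V$ be uniform on $[-\frac12,\frac12)^n$ and independent of everything else, and put
$$Y=W_N-\mathbb EW_N+V/\sqrt N.$$
The quantity in the limit equals $S(Y|M^N)$. Since $\Sigma_s(Y|M^N)=\Sigma_s+1/(12N)$, Theorem 9 shows that its limit superior is at most $S_G(X|M)$. By (S1) and (17),
$$\liminf_{N\to\infty}S(Y_t|M^N)\ge S_G(X_t|M)\ge\max\Big\{S_G(X|M),\ \frac n2\ln(2\pi et)\Big\}.$$
Both claims therefore follow once we prove that
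$$\lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \left[S(Y_t|M^N)-S(Y|M^N)\right]=0.\tag{18}$$
Below, $c$ and $C$ are positive constants independent of $N$ and of $t\le1$.

*Step 1: a characteristic function.* Write $\Pr(X=x)\,\rho(x)=\rho^{1/2}E_x\rho^{1/2}$. The operators $E_x$ form the pretty good measurement [21]. If $\hat X$ is its outcome, then
$$\chi(\theta):=\Big\|\rho^{1/4}\sum_xe^{i\theta\cdot x}E_x\;\rho^{1/4}\Big\|_2^2=\mathbb E\,e^{i\theta\cdot(X-\hat X)},$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $\Lambda$ be the group generated by the possible values of $X-\hat X$. The measurement reveals $X$ modulo $\Lambda$ without error, so $\rho(x)$ and $\rho(y)$ are orthogonal whenever $x-y\notin\Lambda$. Aperiodicity forces $\Lambda=\mathbb Z^n$. Hence $1-\chi(\theta)=\mathbb E[1-\cos\theta\cdot(X-\hat X)]$ vanishes in $[-\pi,\pi]^n$ only at the origin, and is bounded below by a positive definite quadratic form near it. Therefore
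$$0\le\chi(\theta)\le e^{-c|\theta|^2}\qquad\text{on }[-\pi,\pi]^n.$$

*Step 2: closeness in trace norm.* Put $\omega=\rho^{\otimes N}$. Write the densities of $YM^N$ and $Y_tM^N$ as $\sigma=\omega^{1/4}\tau\,\omega^{1/4}$ and $\sigma_t=\omega^{1/4}\tau_t\,\omega^{1/4}$. The Fourier transform of $\tau$ at $k$ has squared Hilbert–Schmidt norm
$$|v(k/\sqrt N)|^2\,\chi(k/\sqrt N)^N,$$
where $v$ is the characteristic function of $V$. The transform of $\tau_t$ has the extra factor $e^{-t|k|^2/2}$.

The function $\chi$ is periodic, $\sum_{m\in\mathbb Z^n}|v(\theta+2\pi m)|^2=1$, and $|v(\theta)|^2\ge1-|\theta|^2/12$. Plancherel's theorem thus gives
$$\int\|\tau\|_2^2\,\mathrm dw\le C,\qquad\int\|\tau-\tau_t\|_2^2\,\mathrm dw\le\int\Big(\frac{t^2|k|^4}4+\frac{|k|^2}{12N}\Big)e^{-c|k|^2}\mathrm dk\le C\Big(t^2+\frac1N\Big).\tag{19}$$
By Hölder's inequality, $\|\sigma(w)-\sigma_t(w)\|_1\le\|\tau(w)-\tau_t(w)\|_2$. Using this for $|w|\le L$ and Chebyshev's inequality for $|w|>L$, we get
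$$\eta:=\int\|\sigma-\sigma_t\|_1\,\mathrm dw\le CL^{n/2}\big(t+N^{-1/2}\big)+CL^{-2}.$$
So $\eta\to0$ as $t\to0$ and $N\to\infty$.

*Step 3: closeness in entropy.* We use (6) with $q(w)\propto(1+|w|^2)^{-n}$. Since $\ln q$ is Lipschitz, the difference in (18) equals
$$D(\sigma\|q\otimes\omega)-D(\sigma_t\|q\otimes\omega)+O(\sqrt t).$$
Frenkel's formula [22], in the form given in [23], states that for states $\mu,\nu$
$$D(\mu\|\nu)=\int_1^\infty\Big(\frac{\mathrm{Tr}(\mu-\gamma\nu)_+}\gamma+\frac{\mathrm{Tr}(\nu-\gamma\mu)_+}{\gamma^2}\Big)\mathrm d\gamma.$$
It extends from matrices to our classical-quantum states, because both sides are increasing limits of their restrictions to finite-dimensional subalgebras.

For $0\le P\le1$ we have
$$\mathrm{Tr}[P\sigma(w)]\le\|\tau(w)\|_2\,\|\omega^{1/4}P\omega^{1/4}\|_2\le\|\tau(w)\|_2\,(\mathrm{Tr}[P\omega])^{1/2}.$$
Hence $\mathrm{Tr}(\sigma(w)-\gamma q(w)\omega)_+\le\|\tau(w)\|_2^2/(4\gamma q(w))$. Use this with (19) for $|w|\le L=\gamma^{1/(2n+2)}$, and Chebyshev's inequality elsewhere:
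$$\int\mathrm{Tr}\big(\sigma(w)-\gamma q(w)\omega\big)_+\,\mathrm dw\le C\gamma^{-1/(n+1)}.$$
Consequently,
$$D(\sigma\|q\otimes\omega)-D(\sigma_t\|q\otimes\omega)\le\int_1^\infty\Big(\frac{\min\{\eta,\,C\gamma^{-1/(n+1)}\}}\gamma+\frac{\min\{\gamma\eta,\,1\}}{\gamma^2}\Big)\mathrm d\gamma.$$
The right-hand side tends to zero with $\eta$, by dominated convergence. The difference in (18) is nonnegative by (S1), so (18) follows. ∎

**Remark 14** (Hamming weight). Let $X$ be a uniform bit, and let $\rho(0)$ and $\rho(1)$ be pure states with overlap $|\langle\psi_0|\psi_1\rangle|=\alpha\in(0,1)$. With $u=2s-1$, (4) gives
$$\Sigma_s=\frac{\alpha^2(1-u^2)}{4(1-\alpha^2u^2)}.$$
Applying Theorem 13 with and without the memory, we get
$$\lim_{N\to\infty}I(X_1+\dots+X_N:M^N)=\frac12\int_0^1\ln\frac{1-\alpha^2u^2}{\alpha^2(1-u^2)}\,\mathrm du=g\Big(\frac{1-\alpha}{2\alpha}\Big),$$
where $g(E)=(E+1)\ln(E+1)-E\ln E$. The best fixed discrete measurement on the single qubits yields only $\ln(1/\alpha)$. The gap tends to $1-\ln2$ as $\alpha\to0$.

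## 6 Equality in the Entropy Power Inequality with quantum conditioning

We start from independent pairs.

**Proposition 15.** *Let $XM_1$ and $YM_2$ be independent, with $S(M_1)$, $S(M_2)$, $S(X|M_1)$ and $S(Y|M_2)$ finite. Let $0<\lambda<1$ and $U=\sqrt\lambda\,X+\sqrt{1-\lambda}\,Y$. Then*
$$S(U|M_1M_2)\ge\lambda\,S(X|M_1)+(1-\lambda)\,S(Y|M_2),\tag{20}$$
*and the following are equivalent:*

*(a) equality holds in (20);*

*(b) $S(X|M_1)=S_G(X|M_1)$, $S(Y|M_2)=S_G(Y|M_2)$, and $\Sigma_s(X|M_1)=\Sigma_s(Y|M_2)$ for almost every $s$;*

*(c) $XM_1$ and $YM_2$ are shifts of the same Gaussian state.*

*Proof.* By Proposition 7, (S2) and (S4), the difference between the two sides of (20) is
$$\frac12\int_0^\infty\int_0^1\Big(\lambda J_s(X_t|M_1)+(1-\lambda)J_s(Y_t|M_2)-J_s(U_t|M_1M_2)\Big)\,\mathrm ds\,\mathrm dt.$$
The integrand is nonnegative by Lemma 8. This gives (20), which is the linear inequality of [7] for independent pairs.

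*(a) ⇒ (b).* For almost every $(s,t)$, Lemma 8 gives
$$\xi^k_U=\sqrt\lambda\;\xi^k_X+\sqrt{1-\lambda}\;\xi^k_Y.\tag{21}$$
Fix such a pair $(s,t)$. Let $Z_1$ and $Z_2$ be the noises added to $X$ and $Y$, and let $Z=\sqrt\lambda Z_1+\sqrt{1-\lambda}Z_2$. By (V1), we can expand (21) in Hermite polynomials of $(Z_1,Z_2)$, with coefficients in $\mathcal V_s(XYM_1M_2)$.

The left-hand side has the form $\sum_\mu h_\mu H_\mu(Z)$, where
$$H_\mu(Z)=\sum_{\nu\le\mu}\binom\mu\nu\lambda^{|\nu|/2}(1-\lambda)^{|\mu-\nu|/2}H_\nu(Z_1)H_{\mu-\nu}(Z_2).$$
The right-hand side contains no term that involves both $Z_1$ and $Z_2$. Hence $h_\mu=0$ for $|\mu|\ge2$, and
$$\xi^k_X=f^k+\sum_j\kappa_{jk}\sqrt t\,Z_1^j,\qquad\xi^k_Y=\tilde f^k+\sum_j\kappa_{jk}\sqrt t\,Z_2^j,$$
with $f^k\in\mathcal V_s(XM_1)$, $\tilde f^k\in\mathcal V_s(YM_2)$ and the same coefficients $\kappa_{jk}$ in both expressions. These coefficients belong to $\mathcal V_s(XM_1)\cap\mathcal V_s(YM_2)$, so they are scalars by (V2).

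The vector
$$b^k=\xi^k_X-\sum_j\kappa_{jk}X^j_t=f^k-\sum_j\kappa_{jk}X^j$$
lies both in $\mathcal V_s(X_tM_1)$ and in $\mathcal V_s(XM_1)$. We claim that it is orthogonal to the residuals $\epsilon^i$ of $X$. Consider
$$e^i_R=\epsilon^i_R\,\exp\Big(-\frac{X\cdot Z_1}{\sqrt t}-\frac{|X|^2}{2t}\Big),$$
which has finite norm because $\epsilon^i_R$ vanishes for $|X|>R$. For bounded $F$, (14) with $w=X$ and $h=-X$ gives
$$\langle e^i_R,F(X_t)\rangle=\langle\epsilon^i_R,\Phi(0)\rangle=0.$$
Hence $\langle e^i_R,b^k\rangle=0$. On the other hand, $b^k$ does not depend on $Z_1$, so averaging over $Z_1$ gives $\langle e^i_R,b^k\rangle=\langle\epsilon^i_R,b^k\rangle$. The claim follows from Lemma 2.

Thus $\langle\zeta^i,b^k\rangle=0$, and (11) becomes
$$\delta_{ik}=\langle\zeta^i,\xi^k_X\rangle=\sum_j\big(\Sigma_s(X|M_1)+t\big)_{ij}\,\kappa_{jk}.$$
So $\kappa=(\Sigma_s(X|M_1)+t)^{-1}$. Moreover,
$$J_s(X_t|M_1)=\sum_k\langle Z_1^k/\sqrt t,\,\xi^k_X\rangle=\mathrm{tr}\,\kappa,$$
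which means that $\Delta_{s,t}(X|M_1)=0$. The same holds for $Y$, with the same matrix $\kappa$. Theorem 9 now gives (b).

*(b) ⇒ (c).* We rotate the two variables, as in the doubling argument of Geng and Nair [24]. Let $U_\pm=(X\pm Y)/\sqrt2$. By (8), $S_G(U_\pm|M_1M_2)=S_G(X|M_1)=S_G(Y|M_2)$. Theorem 9 then gives
$$0\le I(U_+:U_-|M_1M_2)=S(U_+|M_1M_2)+S(U_-|M_1M_2)-S(X|M_1)-S(Y|M_2)\le0,$$
and Corollary 5(ii) applies.

*(c) ⇒ (a).* The block labels can be read from the memories, so the translations and the factors $\mathcal K_j$ do not affect any of the conditional entropies. We may therefore assume that the pairs are independent copies $G_1B_1$ and $G_2B_2$ of a Gaussian state $GB$.

Apply to $B_1B_2$ the beam splitter with transmissivity $\lambda$ on every pair of corresponding modes, and apply the same rotation to $(G_1,G_2)$. The joint characteristic function is unchanged. Thus $U$ and the first output are in the state of $GB$, and the second output is independent of them. The beam splitter is a unitary on the conditioning system, so $S(U|B_1B_2)=S(G|B)$. ∎

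**Theorem 16** (equality cases). *Let $X$ and $Y$ have finite second moments and be conditionally independent given $M$. Let $S(M)$, $S(X|M)$ and $S(Y|M)$ be finite. Then equality holds in (2) iff there are $\lambda\in(0,1)$ and a countable decomposition*
$$\mathcal H=\bigoplus_c\mathcal F_c\otimes\mathcal F_c\otimes\mathcal K_c$$
*for which the state is block diagonal and, given the block $c$,*
$$X=\sqrt\lambda\;G_1+a_c,\qquad Y=\sqrt{1-\lambda}\;G_2+b_c.$$
*Here $a_c,b_c\in\mathbb R^n$. The pairs $G_1B_1$ and $G_2B_2$ are independent copies of a Gaussian state that may depend on $c$, with $B_1$ and $B_2$ acting on the two Fock spaces $\mathcal F_c$. The factor $\mathcal K_c$ is independent of both pairs.*

*Proof.* Suppose that the state has this form, and let $\bar S$ be the average over $c$ of $S(G_1|B_1)$. The last step of the previous proof gives $S(X+Y|M)=\bar S$. Since
$$S(X|M)=\bar S+\frac n2\ln\lambda,\qquad S(Y|M)=\bar S+\frac n2\ln(1-\lambda),$$
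equality holds in (2).

Conversely, suppose that equality holds. Put
$$\lambda=\exp\frac{2\left(S(X|M)-S(X+Y|M)\right)}n,\qquad X'=\frac X{\sqrt\lambda},\qquad Y'=\frac Y{\sqrt{1-\lambda}}.$$
Then $0<\lambda<1$ and $S(X'|M)=S(Y'|M)=S(X+Y|M)$. In particular,
$$S\big(\sqrt\lambda X'+\sqrt{1-\lambda}Y'\,\big|\,M\big)=\lambda\,S(X'|M)+(1-\lambda)\,S(Y'|M).\tag{22}$$

Decompose $M$ as in Corollary 5(i). Each term of (22) is the average of the corresponding conditional entropies in the blocks. Their positive parts are summable, because the conditional entropy of a vector is at most $\pi$ times its second moment. The averages are finite, so the conditional entropies are finite in every block. The memory entropies of the blocks are finite because $S(M)<\infty$.

Hence (20) holds in each block, and (22) forces equality in all of them. By Proposition 15, in the block $a$ the pairs $X'M^X_a$ and $Y'M^Y_a$ are shifts of the same Gaussian state. The required decomposition is indexed by $c=(a,j,j')$, where $j$ and $j'$ label the blocks of the two shifts. ∎

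**Remark 17.** If $M$ has finite dimension, no $\mathcal F_c$ can contain a mode. The conditional states of $M$ then commute, and only the classical equality cases remain. In infinite dimension there are noncommutative ones: take for $G$ a real Gaussian variable, and for $B$ a mode in the coherent state with mean position $G$.

Applied to two copies of $XM$, Proposition 15 also identifies the maximizers in Theorem 9. If $S(M)$ and $S(X|M)$ are finite, then $S(X|M)=S_G(X|M)$ iff $XM$ is a shift of a Gaussian state.

## 7 Conclusions

We have determined the limit of the entropy of normalized sums conditioned on quantum memories. The result covers vectors with finite second moments whose conditional entropy is finite for some number of summands (Theorem 11), and aperiodic lattice variables with finite second moments (Theorem 13). The limit is explicit in the average state of one memory, the operators $\mathbb E[X^j\rho(X)]$ and the second moments of $X$. The same quantity is the maximum conditional entropy in Theorem 9, and it links equality in the Entropy Power Inequality to the Kac–Bernstein theorem of [16] (Theorem 16).

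We have not obtained a rate of convergence. The finite entropy of the memory is needed only for the classification of the equality cases, where it enters through Theorem 4.

## References

[1] Yu. V. Linnik, Theory Probab. Appl. 4 (1959), 288.

[2] A. R. Barron, Entropy and the central limit theorem, Ann. Probab. 14 (1986), 336.

[3] L. Gavalakis and I. Kontoyiannis, Entropy and the discrete central limit theorem, Stochastic Process. Appl. 170 (2024), 104294.

[4] Z.-M. Ma, L.-Q. Yao, S. Yuan and H.-Z. Zhang, Entropic conditional central limit theorem and Hadamard compression, Ann. Appl. Probab. 36 (2026), 2680.

[5] T. Ye, L.-Q. Yao, S. Yuan and G. Wang, A finite-entropy criterion for the entropic conditional central limit theorem, arXiv:2608.30579.

[6] T. Ye and L.-Q. Yao, Conditional Fisher-information central limit theorems under log-concavity with information-theoretic consequences, arXiv:2609.07150.

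[7] G. De Palma, The Entropy Power Inequality with quantum conditioning, arXiv:1808.08231.

[8] S. Personick, IEEE Trans. Inf. Theory 17 (1971), 240.

[9] J. Zhang and J. Suzuki, Bayesian logarithmic derivative type lower bounds for quantum estimation, arXiv:2405.10525.

[10] J. Zhang, K. Yamagata and J. Suzuki, Bayesian monotone metrics for multiparameter quantum estimation, arXiv:2607.01685.

[11] S. Beigi and H. Mehrabi, Monotonicity of the von Neumann entropy under quantum convolution, arXiv:2504.02206.

[12] A. Lesniewski and M. B. Ruskai, J. Math. Phys. 40 (1999), 5702.

[13] C. D. Cushen and R. L. Hudson, J. Appl. Probab. 8 (1971), 454.

[14] D. Goderis, A. Verbeure and P. Vets, Probab. Theory Related Fields 82 (1989), 527.

[15] C. Stein, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. 2 (1972), 583.

[16] H. Hosseini, J. Zhao and M. Hayashi, A conditional quantum Kac–Bernstein theorem, arXiv:2611.04363.

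[17] M. Ohya and D. Petz, *Quantum Entropy and Its Use*, Springer, 1993.

[18] A. Jenčová and D. Petz, Sufficiency in quantum statistical inference, Commun. Math. Phys. 263 (2006), 259.

[19] G. De Palma and S. Huber, The conditional entropy power inequality for quantum additive noise channels, arXiv:1803.00470.

[20] N. M. Blachman, IEEE Trans. Inf. Theory 11 (1965), 267.

[21] P. Hausladen and W. K. Wootters, J. Mod. Opt. 41 (1994), 2385.

[22] P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum 7 (2023), 1102.

[23] C. Hirche and M. Tomamichel, Quantum Rényi and $f$-divergences from integral representations, Commun. Math. Phys. 405 (2024), 208.

[24] Y. Geng and C. Nair, IEEE Trans. Inf. Theory 60 (2014), 2087.
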